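# Population Sizes Determined by the Pareto Front: Runtime Analysis for the Bi-Objective NSGA-II With Exponentially Many Incomparable Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The general guarantees for the NSGA-II computing a whole Pareto front need a population larger than every set of pairwise incomparable objective values. Such sets can be exponentially larger than the front. We show that with two objectives their size can be ignored, without any change to the algorithm. For every bi-objective function on a finite search space, the $M$ points of the front can be ordered so that the NSGA-II with population size at least $4M$ never loses an initial segment of this order. This yields runtime guarantees whenever variation can traverse the front via well-separated points.

No comparison-based algorithm admits such guarantees. On a class of functions with the Pareto front of OneMinMax, all these algorithms need exponential time, while the NSGA-II with a linear population size needs an expected number of $O(n^2)$ iterations.

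We give two applications. With a path encoding and a sufficiently large polynomial population, the NSGA-II solves smoothed bi-objective shortest path instances exactly in polynomial time, with high probability. With uniform crossover, a population of size $O(M)$ suffices to find all Pareto optima of a random knapsack instance in polynomial time, again with high probability, provided the item densities are bounded above and away from zero.

## 1 Introduction

The non-dominated sorting genetic algorithm II (NSGA-II) [DPAM02] is the standard multi-objective evolutionary algorithm in applications. Its population has a fixed size $N$, so it may have to discard non-dominated solutions, including Pareto optima. A basic question is how large $N$ must be for the algorithm to compute the Pareto front nevertheless.

Zheng and Doerr [ZD23] gave the first answer. On OneMinMax and LeadingOnesTrailingZeroes, four times the size of the front suffices, whereas a population as large as the front can lead to an exponential runtime on OneMinMax. Their key observation is that at most four individuals per objective value have a positive crowding distance. This protects every non-dominated value once $N$ is four times the size of the largest *antichain*, that is, the largest set of pairwise incomparable objective values. On both benchmarks, the front happens to be a largest antichain.

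The antichain condition has since been the standard route to exact guarantees, see, e.g., [CDH+23, DOS24]. It ties the theory to problems with few objective values. For instance, the result on spanning trees in [CDH+23] needs a population proportional to the largest edge weight. Already OneMinMax with random real weights can have exponentially large antichains, although its front has expected size $O(n^2)$.

Related work avoids large populations by changing the algorithm or the goal. Examples are external archives [BRLQ24], selection based on convex hulls [NW22], and approximation via $\varepsilon$-dominance [HN08] or via a crowding distance that is updated after each removal [ZD25].

**Our Contributions.** We show that for two objectives, a sufficient population size can be read off the Pareto front. The reason is that the crowding distance partially recognizes Pareto optimality. Next to a Pareto optimum lies a strip of the objective space that no non-dominated individual can enter, however many there are. We call its normalized width the *clearance* of the point.

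Our main result holds for all bi-objective functions on finite search spaces and all variation operators. Let the front have $M$ points, ordered by non-increasing clearance. If $N\ge 4M$, then an initial segment of this order, once covered, stays covered (Theorem 3). Thus the condition of [ZD23], including its constant, has a meaning for every bi-objective problem. We derive a general runtime bound for fronts that can be traversed via points of clearance at least $\delta$. It needs a population of size $O(M+1/\delta)$ (Theorem 5).

This ability comes from the numerical values of the crowding distance. We construct functions with a connected Pareto set and the front of OneMinMax on which the NSGA-II with a suitable linear population size takes $O(n^3)$ evaluations in expectation. Every algorithm that only compares objective values, such as the GSEMO or Pareto local search, takes $\Omega(2^{n/2})$ (Theorem 13). We also show that no black-box algorithm can dispense with an assumption on the clearance (Theorem 14). In particular, $N\ge4M$ alone cannot guarantee a polynomial runtime.

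Finally, we treat two NP-hard problems with real-valued data. The NSGA-II computes all Pareto-optimal paths in an arbitrary graph in smoothed polynomial time (Theorem 6). On OneMinMax with random weights, which is the random knapsack problem, it runs in polynomial time with a population only a constant factor larger than the front (Theorem 7). No smaller order of magnitude could even store the result. This theorem uses uniform crossover, and its constants are large.

Section 2 fixes the notation and Section 3 contains the general results. Sections 4 and 5 treat the two applications. The lower bounds follow in Section 6, and Section 7 concludes.

## 2 Preliminaries

We maximize $f=(f_1,f_2):\Omega\to\mathbb R^2$, where $\Omega$ is finite. A value *weakly dominates* another if it is at least as large in both coordinates, and *strictly dominates* it if in addition the two differ. The Pareto front consists of the values in $f(\Omega)$ that are not strictly dominated. We write it as $v^1,\dots,v^M$, sorted by increasing first coordinate, and assume $M\ge2$. A population $S$ is a multiset of solutions, and it *covers* $v$ if $v\in f(S)$.

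Let $\Delta_1=v^M_1-v^1_1$ and $\Delta_2=v^1_2-v^M_2$. For $1<i<M$, the *clearance* of $v^i$ is
$$g(v^i)=\max\left\{\frac{v^i_1-v^{i-1}_1}{\Delta_1},\ \frac{v^i_2-v^{i+1}_2}{\Delta_2}\right\}.$$
The *extremal* points $v^1$ and $v^M$ have clearance $\infty$.

We use the following result of Beier, Röglin, and Vöcking.

**Theorem ([BRV07]).** *Consider any set of solutions in $\{0,1\}^q$ with one arbitrary objective and one linear objective. If the coefficients of the latter are independent and have densities on $[0,1]$ bounded by $\phi$, then the expected size of the Pareto front is $O(q^2\phi)$.*

### The NSGA-II

The population size $N\ge 8$ is even. In iteration $t$, a list of $N$ parents is drawn from the population $P_t$ by one of the four schemes studied in [ZD23]:

- each individual once, in random order;
- independent uniform choices;
- independent binary tournaments between two different individuals;
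- binary tournaments between the entries $2i-1$ and $2i$ of two random permutations of $P_t$.

Tournaments are decided by rank and then by crowding distance in $P_t$. Consecutive parents form pairs. With probability $p_c$, a pair is replaced by the two results of a uniform crossover. Both members are then mutated and become offspring. One-bit mutation flips a random bit, and bit-wise mutation flips each bit independently with probability $1/n$. The variants of [ZD23] have $p_c=0$.

Let $R_t$ consist of $P_t$ and the offspring. Its non-dominated individuals have rank one, those that become non-dominated after removing these have rank two, and so on. Each rank class is sorted increasingly by each objective, with ties broken arbitrarily. The first and last individuals of a sorting receive an infinite contribution. Every other individual receives the difference between the values of its two neighbors, divided by the range of this objective in the class (or $0$ if the range is $0$). The crowding distance is the sum of the two contributions. The $N$ best individuals by rank and then by crowding distance form $P_{t+1}$.

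An iteration costs $N$ evaluations. At most four individuals of rank one have infinite crowding distance, so the best value of each objective never decreases.

## 3 Runtime of the NSGA-II on General Bi-Objective Problems

Call an individual of a population *$g$-strong* if it has rank one and crowding distance at least $g$. If $R_t$ has at most $N$ such individuals, they all survive.

To control the normalization, we call a set of objective values *anchored* if every value of $f$ outside the box $[v^1_1,v^M_1]\times[v^M_2,v^1_2]$ is strictly dominated by one of its members. The set $\{v^1,v^M\}$ is always anchored. A population $S$ is anchored if $f(S)$ is. Then $f_j$ has range at most $\Delta_j$ on the individuals of rank one.

Our first lemma shows that a Pareto optimum is never crowded beyond its clearance. The summation in part (a) is also used in [ZD25].

**Lemma 1.** *Let $S$ be a population.*

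*(a) For every $g>0$, at most $4+4/g$ individuals are $g$-strong.*

*(b) If $S$ is anchored and covers a front point $v$, then some $g(v)$-strong individual has value $v$.*

*Proof.* At most four individuals of rank one have infinite crowding distance. For each objective, the finite contributions telescope to at most $2$. This shows (a).

In (b), the claim is clear for extremal points, so let $v=v^i$ with $1<i<M$. Individuals of rank one that agree in one objective agree in both. Let $x$ be the first individual of value $v$ in the $f_1$-sorting. If $x$ has no predecessor, its crowding distance is infinite. Otherwise the predecessor $y$ satisfies $f_2(y)>v^i_2$. A front point weakly dominating $f(y)$ therefore has index less than $i$, and so $f_1(y)\le v^{i-1}_1$. Hence $x$ has crowding distance at least $(v^i_1-v^{i-1}_1)/\Delta_1$. Symmetrically, some individual of value $v$ has crowding distance at least $(v^i_2-v^{i+1}_2)/\Delta_2$. ∎

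Part (a) is of no use when $g$ is tiny. However, non-optimal individuals can have rank one only below front points that are still missing. If these points all have small clearance, little crowding distance is available there. We show that each missing point accounts for at most four strong individuals, just as a covered point does.

**Lemma 2.** *Let $0<g<\infty$. If a population covers all front points of clearance larger than $g$, then at most $4M$ of its individuals are $g$-strong.*

*Proof.* We regard only individuals of rank one and write "strong" for "$g$-strong". Both extremal points are covered, so after scaling we may assume that both ranges equal $\Delta_1=\Delta_2=1$.

Two consecutive objective values have a gap $\alpha>0$ in $f_1$ and a gap $\beta>0$ in $f_2$. Each gap is credited to one copy of each of the two values, and a finite crowding distance is the sum of the gaps credited to the individual. In particular, as noted in [ZD23], each value has at most four strong copies.

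Let $v^i$ and $v^j$ be consecutive covered front points, with $q=j-i-1$ missing points between them. Let $y_0=v^i,y_1,\dots,y_r,y_{r+1}=v^j$ be the values present from $v^i$ to $v^j$. It suffices to show that $y_1,\dots,y_r$ together have at most $4q$ strong copies. Each of these values is strictly dominated by one of $v^{i+1},\dots,v^{j-1}$. So $r\ge1$ implies $q\ge1$, and we may assume $r\ge2$.

Let $\alpha_l,\beta_l$ be the gaps between $y_l$ and $y_{l+1}$. The missing points have clearance at most $g$, so
$$\sum_{l=0}^{r-1}\alpha_l\le v^{j-1}_1-v^i_1\le qg,\qquad \sum_{l=1}^{r}\beta_l\le v^{i+1}_2-v^j_2\le qg. \tag{1}$$
Set aside the copy of $y_1$ that receives $\beta_0$ and the copy of $y_r$ that receives $\alpha_r$. Divide the other copies of $y_1,\dots,y_r$ into two classes by the parity of the index. Each class receives only terms of the sums in (1), and each term at most once. The even class does not receive $\alpha_0$, so it has at most $2q-1$ strong members.

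Suppose that the odd class has $2q$ strong members. Then all inequalities in (1) are tight, and every term goes to a member of this class with crowding distance exactly $g$. In particular, $y_1$ has second coordinate $v^{i+1}_2$, and
$$v^{i+1}_1-v^i_1=v^{i+1}_2-v^{i+2}_2=g.$$
Thus $y_1$ is strictly dominated by $v^{i+1}$, which gives $\alpha_0<g$.

The copy of $y_1$ receiving $\alpha_0$ was not set aside. So $y_1$ has several copies, and $\alpha_0$ and $\alpha_1$ go to different ones. To reach $g$, the recipient of $\alpha_0$ must also receive $\beta_1$, and $\beta_1=g-\alpha_0<g$. The second coordinate of $y_2$ therefore exceeds $v_2^{i+2}$. Hence $y_2$ is dominated by $v^{i+1}$ as well, and $\alpha_1<g$. But the copy of $y_1$ receiving $\alpha_1$ receives neither $\beta_0$ nor $\beta_1$. Its crowding distance is less than $g$, a contradiction.

In total, there are at most $2+2(2q-1)=4q$ strong copies. ∎

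**Theorem 3.** *Consider an iteration of the NSGA-II on any bi-objective function, with offspring generated in any way.*

*(a) If $N\ge4(1+1/\delta)$ and $R_t$ is anchored, then $P_{t+1}$ covers every front point of clearance at least $\delta$ that $R_t$ covers.*

*(b) Let $N\ge4M$, and let $u^1,\dots,u^M$ be the front points in order of non-increasing clearance. If $R_t$ covers $u^1,\dots,u^q$, then so does $P_{t+1}$.*

*Proof.* Part (a) follows from Lemma 1. In (b), the points $u^1,u^2$ are extremal and survive. For $q>2$, let $g=g(u^q)$. By Lemma 1(b), each of $u^1,\dots,u^q$ has a $g$-strong copy in $R_t$. By Lemma 2, all $g$-strong individuals survive. ∎

To turn survival into a runtime bound, we need strong individuals to become parents.

**Lemma 4.** *Let $0<g\le\infty$. In the case of tournament selection, assume that at most $N/2$ individuals of $P_t$ are $g$-strong. Then a given $g$-strong individual is selected at least once with probability at least $1/2$. Two given different $g$-strong individuals form the first pair, in a given order, with probability at least $N^{-2}$.*

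*Proof.* This is clear for the first two schemes. In a tournament, a strong individual beats each of the at least $N/2$ individuals that are not strong. It thus meets and beats one of these in a fixed tournament with probability at least $(N/2)/\binom N2\ge1/N$. Both claims follow for independent tournaments.

With permutations, its partner in the first permutation is not strong with probability at least $1/2$. If the first given individual meets a non-strong one in the first tournament, then the other does so in the second tournament with probability at least $(N/2-1)/\binom{N-2}2\ge1/N$. ∎

We say that a front point $v$ is *$\rho$-reachable* from a set $W$ of front points in the following two cases.

- *One parent.* For some $u\in W$, the offspring of any parent of value $u$ has value $v$ with probability at least $\rho$, whatever its partner is.
- *Two parents.* For some different $u,u'\in W$, any pair with values $(u,u')$ yields an offspring of value $v$ with probability at least $\rho$.

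Let $W_0$ be an anchored set of front points. A *$(\delta,\rho)$-backbone over $W_0$* is a list of front points of clearance at least $\delta$ with the following properties. It starts with $W_0$, each later entry is $\rho$-reachable from the earlier entries, and each front point not in the list is $\rho$-reachable from the list. Points outside the list may have arbitrarily small clearance.

**Theorem 5.** *Assume that there is a $(\delta,\rho)$-backbone over $W_0$ and that the current population covers $W_0$. Let $N\ge 4M$ and $N\ge4(1+1/\delta)$, where the second condition is $N\ge8(1+1/\delta)$ for tournament selection. Then the whole front is covered, and stays covered, after an expected number of at most $MN^2/\rho$ iterations. If only reachability with one parent is used, the bound is $2M/\rho$.*

*Proof.* By Theorem 3(a) and induction, all future populations are anchored and no backbone point is ever lost. By Lemma 1, every covered backbone point has a $\delta$-strong copy in $P_t$, and Lemma 4 applies. Thus a point that is $\rho$-reachable from covered backbone points is generated in each iteration with probability at least $\rho/N^2$, or $\rho/2$ with one parent.

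We first wait for the backbone points in their order. After that, we always wait for the missing point $u^q$ with the smallest index. By Theorem 3(b), once it is generated, $u^1,\dots,u^q$ stay covered. We wait at most once for each front point. ∎

## 4 Runtime of the NSGA-II on Smoothed Shortest Path Problems

Consider a directed graph with vertices $1,\dots,n$ and edge set $E$, in which all vertices can be reached from the source $1$. By adding a vertex, we may assume that $(1,n)$ is the only edge at vertex $n$. Each edge has costs $c_1(e),c_2(e)\in[0,1]$. We seek all Pareto-optimal paths from the source to each vertex. An adversary chooses the graph, the costs $c_1$, and for each edge a density bounded by $\phi$. The costs $c_2$ are drawn independently from these densities.

Horoba [Hor10] proved approximation guarantees for this problem for an algorithm based on $\varepsilon$-dominance. Following that work, we use paths as individuals and make paths with different ends incomparable. For a simple path $P$ from $1$ to $v$, let
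$$f(P)=\big(nv-c_1(P),\ -nv-c_2(P)\big).$$
With probability $1/2$ each, mutation removes the last edge or appends a random outgoing edge. The path stays unchanged if this is impossible or closes a cycle. We use no crossover and start with $N$ copies of the empty path.

**Theorem 6.** *There is an absolute constant $C$ such that for all $\varepsilon\in(0,1)$, the instance has the following property with probability at least $1-\varepsilon$. For $N\ge Cn^4|E|^6\phi^3\varepsilon^{-2}$, the NSGA-II covers the front in an expected number of at most $4nM$ iterations. Moreover, $\mathbb E[M]=O(n|E|^2\phi)$.*

*Proof.* Paths with different ends are incomparable and differ by at least $1$ in $f_2$. The bound on $\mathbb E[M]$ follows by applying [BRV07] to each end vertex. Almost surely, different paths have different values.

We bound the gaps in the front, in the spirit of [ANRV07]. Fix a vertex $v$ and an edge $e$. Consider the Pareto optima among the paths to $v$ that contain $e$, and those among the paths to $v$ that avoid $e$. These two sets do not depend on $c_2(e)$, and their sizes $X,Y$ have expectation $O(|E|^2\phi)$. Given all other costs, the probability that a member of the first set and a member of the second have $c_2$-costs within $\eta$ of each other is at most
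$$\min\{1,2\eta\phi XY\}\le\sqrt{2\eta\phi}\,(X+Y).$$

Any two Pareto-optimal paths with the same end form such a pair for some $v$ and $e$. So for $\eta\le1$, all front points differ by at least $\eta$ in $f_2$, except with probability $O(n|E|^3\phi\sqrt{\eta\phi})$. This is at most $\varepsilon$ for some $\eta=\Theta(\varepsilon^2n^{-2}|E|^{-6}\phi^{-3})$. Since $\Delta_2\le n^2$, all clearances are then at least $\delta=\eta/n^2$, and $M\le1+1/\delta$.

The extremal points belong to the only paths ending in $1$ and in $n$. All other values lie between these, so every set of values is anchored. Prefixes of Pareto-optimal paths are Pareto-optimal. Hence the front, ordered by the number of edges, is a $(\delta,\frac1{2n})$-backbone over the value of the empty path. Theorem 5 completes the proof. ∎

## 5 Runtime of the NSGA-II on Randomly Weighted OneMinMax

In the previous section, the population was large enough to resolve even the smallest gap of the front. We now use Theorem 3(b) to work with $N=O(M)$.

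For $x\in\{0,1\}^n$, let $w(x)=\sum_iw_ix_i$ be its weight and $p(x)=\sum_ip_ix_i$ its profit, and let
$$f(x)=\big(w(1^n)-w(x),\ p(x)\big).$$
Unit coefficients give OneMinMax. In general, the Pareto optima solve the knapsack problem for all capacities.

An instance is *$\phi$-random* if the items $(w_i,p_i)$ are independent and have densities on $[0,1]^2$ with values in $[1/\phi,\phi]$. Almost surely, different solutions have different weights and different profits, and the ratios $p_i/w_i$ are distinct. We assume this throughout. Dynamic programming solves such instances in expected polynomial time [BV04], and the connectedness of their Pareto sets was studied experimentally in [LPF13].

The antichain condition is useless here. Let $\phi=1$ and sort the solutions with $\lfloor n/2\rfloor$ ones by weight. By the Erdős–Szekeres theorem, their profits have a monotone subsequence of length at least $\binom n{\lfloor n/2\rfloor}^{1/2}$. Replacing each $p_i$ by $1-p_i$ preserves the distribution and reverses the order of these profits. So an antichain of this size exists with probability at least $1/2$.

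**Theorem 7.** *Fix $\phi\ge1$ and $p_c\in(0,1)$. There are constants $C,c$ such that a $\phi$-random instance has the following property with probability $1-o(1)$. We have $M\le n^3$, and for all $N\ge CM$ and every initial population, the NSGA-II with uniform crossover and bit-wise mutation covers the front in an expected number of at most $N^2n^c$ iterations.*

We construct a backbone of clearance $\Omega(1/M)$. A Pareto optimum differs from a greedy solution in $O(\log n)$ positions. After setting aside a constant number of these, we split the rest into two parts that both describe Pareto optima of large clearance. Crossover joins the parts, and mutation flips the positions set aside.

Throughout this section, $n$ is sufficiently large and constants may depend on $\phi$ and $p_c$.

### 5.1 Safe Solutions

Let $\gamma=2^{-22}/\phi$ and $\tau=\gamma\ln^2(n)/(32n)$. For solutions $x$ and $y$, we call $y$

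- an *upper rival* of $x$ if $p(y)>p(x)$ and $w(y)\le w(x)+\tau$,
- a *lower rival* of $x$ if $w(y)<w(x)$ and $p(y)\ge p(x)-\tau$.

We call $x$ *safe* unless it has rivals of both kinds. A safe solution is Pareto-optimal, and its value has clearance at least $\tau/n$.

For $\lambda>0$, the *greedy solution* $s^\lambda$ contains exactly the items with $p_i>\lambda w_i$.

**Lemma 8.** *With probability $1-o(1)$, no $s^\lambda$ with $\lambda\le n^{-1/2}$ has an upper rival.*

*Proof.* Let $y$ be an upper rival of $s^\lambda$ and let $d=y-s^\lambda$. Then
$$\sum_{i:\,d_i\ne0}|p_i-\lambda w_i|=\lambda\, d\cdot w-d\cdot p<\lambda\, d\cdot w\le\lambda\tau .$$
So $0<d\cdot w\le\tau$, and $\mu=\lceil\lambda n\rceil/n$ satisfies $|p_i-\mu w_i|\le2/n$ whenever $d_i\neq0$. For fixed $\mu$ and fixed $d$ with $q$ non-zero entries, this has probability at most $\tau(4\phi/n)^q$. Summing over $d$ and $\mu$ gives at most $\lceil\sqrt n\rceil\tau e^{8\phi}=o(1)$. ∎

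### 5.2 Solutions Near One Greedy Solution

Let $b=2560\phi^4$, $\beta=4\phi b$, and $\kappa=4\sqrt{21\phi\beta}+2$. Choose an integer $a$ so large that $\varepsilon=a^{-3/2}$ and $\theta=21/a^2$ satisfy
$$2\theta\le\varepsilon\le\tfrac13,\qquad \theta\ln(4e\phi\beta/\theta)\le\varepsilon/2,\qquad 120\beta/\sqrt a\le\gamma/2 .$$
Let $r=\lceil(\kappa+3)/\varepsilon\rceil$.

In this subsection, we fix a real $m\le n$ that is sufficiently large compared to these constants. We write
$$k=\ln m,\qquad \lambda=m/n,\qquad s=s^\lambda,\qquad L=21\beta k^2.$$

Let $\xi_i=p_i-\lambda w_i$. Item $i$ has *loss* $\ell_i=n|\xi_i|$. Its *signed weight* is $\sigma_i=w_i$ if $s_i=0$ and $\sigma_i=-w_i$ otherwise. We identify a set $Y$ of items with the solution obtained from $s$ by flipping these positions, and we write $\ell(Y)$ and $\sigma(Y)$ for the sums over $Y$. This solution has
$$\text{weight } w(s)+\sigma(Y)\quad\text{and}\quad\text{profit } p(s)+\big(m\sigma(Y)-\ell(Y)\big)/n. \tag{2}$$

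Let $\mathcal L$ be the family of sets with loss at most $L$. The *block* $\Pi_j$ consists of the items with $j\beta k\le\ell_i<(j+1)\beta k$. Counting solutions of small loss, as we do next, goes back to Goldberg and Marchetti-Spaccamela [GM84].

**Lemma 9.** *With probability $1-O(m^{-2})$, the $\xi_i$ are such that the following holds.*

*(a) Each block $\Pi_j$ with $0\le j<2a$ has at least $bk$ items of each sign and at most $4\phi\beta k$ items in total.*

*(b) At most $m^{1/5}$ sets have loss at most $\gamma k^2$, and $|\mathcal L|\le m^\kappa$.*

*Proof.* If $|\xi_i|\le k^3/n$, then the values of $w_i$ compatible with $\xi_i$ form an interval $I_i\supseteq[k^3/m,1-k^3/m]$. So the density of $\xi_i$ is at least $1/(2\phi)$ in this range, and it is at most $\phi$ everywhere. In expectation, a block has at least $2bk$ items of each sign and at most $2\phi\beta k$ items in total. Chernoff bounds give (a).

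Let $\nu(t)$ be the number of sets of loss at most $t$. For every $\alpha>0$, we have $\nu(t)\le e^{\alpha t}\prod_i(1+e^{-\alpha\ell_i})$. Moreover, $\mathbb E[e^{-\alpha\ell_i}]\le2\phi/(\alpha n)$, and $(1+z)^q\le1+2^qz$ for $z\in[0,1]$ and $q\ge1$. Therefore
$$\mathbb E[\nu(t)^q]\le\min_{\alpha>0}\exp\big(q\alpha t+2^{q+1}\phi/\alpha\big)=\exp\big(2\sqrt{q2^{q+1}\phi t}\big).$$
This gives $\mathbb E[\nu(\gamma k^2)^{15}]\le m$ and $\mathbb E[\nu(L)]\le m^{\kappa-2}$. Markov's inequality gives (b). ∎

For the rest of this subsection, we condition on such $\xi_i$. This fixes all losses and signs. The weights remain independent. If $\ell_i\le k^3$, then $w_i$ has a density between $\phi^{-2}$ and $2\phi^2$ on $I_i$. Only such items occur below. Since $\mathcal L$ is closed under taking subsets, each $Y\in\mathcal L$ satisfies $2^{|Y|}\le m^\kappa$.

We need to know the weights roughly while keeping them random. Divide each $I_i$ into $\lceil k^2\rceil$ equal *cells*. Let $\tilde\sigma_i$ be the left end of the cell containing $w_i$, with the sign of $\sigma_i$. Then $|\sigma(Y)-\tilde\sigma(Y)|\le1$ for all $Y\in\mathcal L$.

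Given the cells, the weights have densities at most $3\phi^2k^2$. Hence linearly independent vectors $d_1,\dots,d_q\in\{-1,0,1\}^n$, supported on these items and fixed given the cells, satisfy
$$\Pr\big[\,|d_j\cdot\sigma|\le L/m\text{ for all }j\ \big|\ \text{cells}\,\big]\le(6\phi^2k^2L/m)^q\le(k^5/m)^q. \tag{3}$$
To see this, choose $q$ coordinates on which the vectors are independent and fix all other weights. The resulting integer matrix has determinant at least $1$ in absolute value.

Define
$$\Gamma(u)=\min\{\ell(Y)+m(u-\sigma(Y)) : \sigma(Y)\le u\}.$$
By (2), the minimum is attained by the most profitable solution of weight at most $w(s)+u$. In particular, a Pareto-optimal set $D$ has $\ell(D)=\Gamma(\sigma(D))$.

The next lemma shows that a family with many different weights can be extended, at little extra loss, to one that reaches all weights near $w(s)$. Growing the measure of a set of subset sums item by item is an idea of Lueker [Lue98]. We write $|U|$ for the Lebesgue measure of $U\subseteq\mathbb R$.

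**Lemma 10.** *Let $0\le j<2a$ and $\sqrt k+2\le h\le k$. Fix the weights outside $\Pi_j$. Let $\mathcal G$ be a family of sets that are disjoint from $\Pi_j$ and have loss at most $t$. Assume that*
$$U=\bigcup_{Y\in\mathcal G}[\sigma(Y),\sigma(Y)+1/m]$$
*lies in $[-h,h]$ and satisfies $|U|\ge e^{-h}$. Then with probability at least $1-m^{-2}$,*
$$\Gamma(u)\le t+20h(j+1)\beta k+2\qquad\text{for all }|u|\le\sqrt k+1.$$

*Proof.* Fix $u\in[-h,h]$. We show that, except with probability $m^{-10}$, we have $u\in U+\sigma(Z)$ for some $Z\subseteq\Pi_j$ with $|Z|\le20h$. Then some $Y\in\mathcal G$ has $u-1/m\le\sigma(Y\cup Z)\le u$. A union bound over the multiples $u$ of $1/m$ proves the lemma.

Choose a unit interval $I\subseteq[-h,h]$ such that $V=U\cap I$ has measure at least $e^{-3h}$. We reveal items of $\Pi_j$ one at a time, each with a sign of our choice, and accept some of them. At all times, each point of $V$ lies in $U+\sigma(Z)$ for some set $Z$ of accepted items.

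*Phase 1.* While $I\not\subseteq[u-1,u+1]$, reveal an item $i$ whose sign points towards $u$. If $w_i\ge1/2$, accept it and translate $I$ and $V$ by $\sigma_i$. Since $w_i\le1$, we cannot overshoot. At most $4h$ items are accepted.

*Phase 2.* From now on, let $V'$ denote the larger of $V\cap[u-1,u]$ and $V\cap[u,u+1]$. We reveal items of positive sign in the first case and of negative sign in the second, so that $V'+\sigma_i\subseteq[u-1,u+1]$. This phase lasts while $|V|<1/(8\phi^2)$, and then
$$\mathbb E\big[|(V'+\sigma_i)\cap V|\big]\le2\phi^2|V||V'|\le|V'|/4.$$
With probability at least $1/2$, the intersection has measure at most $|V'|/2$. In this case, accept $i$ and add $V'+\sigma_i$ to $V$. This multiplies $|V|$ by at least $5/4$, so at most $14h+1$ items are accepted.

*Phase 3.* Reveal items until $u-\sigma_i\in V'$, and accept this last item. Each trial succeeds with probability at least $\phi^{-2}\big(1/(16\phi^2)-2k^3/m\big)$.

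In all phases, an item is accepted with conditional probability at least $1/(32\phi^4)=80/b$. At most $20h\le20k$ acceptances are needed, and at least $bk$ trials are available. By a Chernoff bound, the procedure fails with probability at most $e^{-10k}$. ∎

Taking $\mathcal G=\{\emptyset\}$, $j=0$, and $h=k$, we obtain with probability at least $1-m^{-2}$ that
$$\Gamma(u)\le L\qquad\text{for all }|u|\le\sqrt k+1. \tag{4}$$
This is a version of Lueker's bound on the integrality gap [Lue82].

We need the sharper fact that far fewer than $m$ relevant sets have half the loss of a Pareto optimum. Call $Y\in\mathcal L$ *central* if $|\tilde\sigma(Y)|\le\sqrt k$. Let $\mathcal F$ consist of the $\lceil m^{1-\varepsilon}\rceil$ central sets of smallest loss, or of all central sets if there are fewer. This family is determined by the cells.

**Lemma 11.** *With probability $1-O(m^{-2})$, the following holds. If $D$ is central and Pareto-optimal, then $\mathcal F$ contains all central sets of loss at most $\ell(D)/2+\gamma k^2/8$.*

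*Proof.* For $a\le j<2a$, consider the sets $Y\in\mathcal L$ with $Y\cap\Pi_j=\emptyset$ and $|\tilde\sigma(Y)|\le\varepsilon k$. Call $j$ *rich* if there are at least $\lceil m^{1-2\varepsilon}\rceil$ of them. In this case, let $\mathcal G_j$ consist of the $\lceil m^{1-2\varepsilon}\rceil$ of smallest loss, and let $t_j$ be the largest loss in $\mathcal G_j$. None of this depends on the weights in $\Pi_j$.

Let $j$ be rich. Suppose that a point lies in more than $2^r$ of the intervals $[\sigma(Y),\sigma(Y)+1/m]$ with $Y\in\mathcal G_j$. An affine space of dimension less than $r$ contains fewer than $2^r$ binary vectors. So some $r+1$ of these sets have affinely independent indicator vectors. By (3), this happens with probability at most
$$\lceil m^{1-2\varepsilon}\rceil^{r+1}(k^5/m)^r\le m^{-2}.$$
Otherwise, the union of the intervals has measure at least $2^{-r}m^{-2\varepsilon}\ge e^{-3\varepsilon k}$, and Lemma 10 applies with $h=3\varepsilon k$. By the choice of $a$, with probability $1-O(m^{-2})$ every rich $j$ satisfies
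$$\Gamma(u)\le t_j+\gamma k^2/2+2\qquad\text{for all }|u|\le\sqrt k+1. \tag{5}$$

Assume (5). If $\mathcal F$ contains all central sets, we are done. Otherwise, let $t$ be the largest loss in $\mathcal F$. By Lemma 9(b), $t>\gamma k^2$.

A member of $\mathcal F$ has at most $L/(a\beta k)=21k/a$ items in $\Pi_a\cup\dots\cup\Pi_{2a-1}$, hence at most $\theta k$ items in one of these blocks. Some block $\Pi_j$ has this property for at least $|\mathcal F|/a$ members. Delete its items from these members. By Lemma 9(a), each resulting set arises from at most $(4e\phi\beta/\theta)^{\theta k}\le m^{\varepsilon/2}$ members. We obtain at least $m^{1-3\varepsilon/2}/a$ different sets that avoid $\Pi_j$, have loss at most $t$, and satisfy $|\tilde\sigma|\le\sqrt k+\theta k\le\varepsilon k$. Thus $j$ is rich and $t_j\le t$.

Now (5) gives $\ell(D)\le t+\gamma k^2/2+2$. Consequently,
$$\ell(D)/2+\gamma k^2/8\le t/2+3\gamma k^2/8+1<t.\qquad∎$$

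We can now split Pareto optima. If a split fails, a rival of one part yields an approximate linear relation between the weights. We choose the next split so that any new relation is independent of the earlier ones. By (3), this is unlikely to happen $r$ times.

**Lemma 12.** *Apart from an event of probability $O(m^{-3/2})$, the following holds whenever the conclusion of Lemma 8 holds. The solution $s$ is safe, and each non-empty central Pareto-optimal set $D$ contains disjoint safe central sets $A,B$ with*
$$1\le|D\setminus(A\cup B)|\le3^r+2.$$

*Proof.* *Step 1: rivals.* We show that $s$ is safe and that every unsafe set $X$ has a rival $Y$ with
$$X\not\subseteq Y\quad\text{and}\quad\max\{\ell(Y),\ m|\sigma(Y)-\sigma(X)|\}\le\ell(X)+\gamma k^2/8. \tag{6}$$
By (2), this maximum is at most $\ell(X)+m\tau$ for an upper rival and at most $\ell(X)+n\tau$ for a lower rival. Also, if a rival $Y$ contains $X$, then $Y\setminus X$ is a rival of $s$ of the same kind.

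If $m<\sqrt n$, then $s$ has no upper rival by Lemma 8. Since $m\tau\le1$, any upper rival of $X$ satisfies (6).

If $m\ge\sqrt n$, then $m\tau\le n\tau\le\gamma k^2/8$. An upper and a lower rival of $s$ are non-empty sets, and they differ because their signed weights have opposite signs. So their indicator vectors are linearly independent. Both have loss at most $\gamma k^2$ and satisfy $|\sigma|\le L/m$. By Lemma 9(b) and (3), such a pair exists with probability at most $m^{2/5}(k^5/m)^2\le m^{-3/2}$. Otherwise $s$ is safe, and one of the two rivals of $X$ satisfies (6).

*Step 2: splits.* Given a non-empty central set $D$ and a list of fewer than $r$ vectors in $\{-1,0,1\}^n$, we define a *split* $(A,B)$. Put two items of $D$ into the same class if each vector of the list has equal entries at them. There are at most $3^r$ classes. Remove the smallest item of each class, and call the remaining set $D'$. The polytope
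$$\Big\{z\in[0,1]^{D'}:\ \sum_i z_i\ell_i=\tfrac12\ell(D'),\ \sum_i z_i\tilde\sigma_i=\tfrac12\tilde\sigma(D')\Big\}$$
contains $(\frac12,\dots,\frac12)$. Its lexicographically first vertex $z$ has at most two fractional entries. Let $A=\{i:z_i=1\}$ and $B=\{i:z_i=0\}$.

Then $D\setminus(A\cup B)$ has the required size, and both $X\in\{A,B\}$ satisfy
$$\ell(X)\le\ell(D)/2,\qquad|\tilde\sigma(X)|\le(\sqrt k+3^r)/2+2\le\sqrt k-3. \tag{7}$$
In particular, $A$ and $B$ are central.

*Step 3: witnesses.* A *witness* for $D$ is a sequence of vectors $d_q=\mathbf 1_{Y_q}-\mathbf 1_{X_q}$, $q=1,\dots,r$, where $X_q$ is a part of the split defined by $d_1,\dots,d_{q-1}$, where $Y_q\in\mathcal F$, and where $X_q\not\subseteq Y_q$. Given the cells, each $D$ has at most $(2|\mathcal F|)^r$ witnesses.

The vectors of a witness are linearly independent. Indeed, if $d_q$ were in the span of its predecessors, it would be constant on each class. Each class has an item outside $X_q$, where $d_q$ is non-negative. So $d_q$ would be non-negative on $D$, contradicting $X_q\not\subseteq Y_q$.

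By (3), the probability that some witness for some $D$ has $|d_q\cdot\sigma|\le L/m$ for all $q$ is at most
$$m^\kappa(4m^{1-\varepsilon})^r(k^5/m)^r\le m^{-2}.$$
We exclude this event and assume the conclusion of Lemma 11.

Let $D$ be as in the statement, and start with the empty list. Suppose that the current split has an unsafe part $X$, and take a rival $Y$ as in (6). By (6) and (7), we have $\ell(Y)\le\ell(D)/2+\gamma k^2/8\le L$ and $|\sigma(Y)-\sigma(X)|\le L/m$. Hence $|\tilde\sigma(Y)|\le|\tilde\sigma(X)|+3\le\sqrt k$, and Lemma 11 gives $Y\in\mathcal F$. Append $\mathbf 1_Y-\mathbf 1_X$ to the list.

After $r$ such steps we would have an excluded witness. So one of the splits has two safe parts. ∎

### 5.3 Proof of Theorem 7

Exchanging weights with profits and complementing all solutions gives a $\phi$-random instance with the two objectives exchanged. It therefore suffices to build the part of the backbone responsible for the Pareto optima of weight at least $w(s^1)$, and then to append the corresponding part for the mirrored instance.

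*A grid of greedy solutions.* Let $j_0=\lfloor(\ln n)^{1/8}\rfloor$ and $m_0=j_0^{4/5}$. Our grid consists of $m=j^{4/5}$ for the integers $j_0\le j<n^{5/4}$, together with $m=n$.

The grid value $j^{4/5}$ and its successor differ by at most $j^{-1/5}$. The corresponding greedy solutions thus differ in more than five items with probability $O(j^{-6/5})$. The exceptional events of Lemma 9, (4), and Lemma 12 also have probability $O(j^{-6/5})$. Since $j_0\to\infty$, with probability $1-o(1)$ none of these events occurs for any grid value and the conclusion of Lemma 8 holds. We assume this.

*The backbone.* We list the following solutions, omitting repetitions.

1. The extremal solutions $0^n$ and $1^n$.
2. The $s^\lambda$ with $\lambda\le n^{-1/2}$, by increasing $\lambda$.
3. The greedy solutions of the grid, by increasing $m$.
4. For each grid value, the safe central sets, by increasing cardinality.

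All of these are safe. An entry of the second or third kind is within five bits of an earlier entry.

Let $D$ be a non-empty central Pareto-optimal set, and take $A,B$ from Lemma 12. They are in the list, and they precede $D$ if $D$ is a new entry of the fourth kind. Uniform crossover of $A$ and $B$ yields $A\cup B$ with probability at least $2^{-|D|}\ge n^{-\kappa}$. Mutation then yields $D$ with probability at least $n^{-3^r-2}/4$. If $A=B=\emptyset$, mutation of $s$ alone suffices. So $D$ is $n^{-O(1)}$-reachable from $A$ and $B$.

A Pareto optimum with weight between $w(s^1)$ and $w(s^{m_0/n})$ is, for some grid value, a set $D$ with $|\sigma(D)|\le5$. By (4), it is central, so the previous paragraph applies.

*The end of the front.* Let $x$ be a Pareto optimum heavier than $s^{m_0/n}$. By Markov's inequality, each of the following holds with probability at least $1-\phi/m_0$.

- The items missing from $s^{m_0/n}$ have total profit at most $m_0^3/n$.
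- No item has both $p_i\le m_0^3/n$ and $w_i\le m_0^{-4}$.
- At most $m_0^8\le\ln n$ items are missing from $s'=s^{m_0^7/n}$.

Since $p(x)>p(s^{m_0/n})$, the first two properties show that every item missing from $x$ is missing from $s'$. By the third, crossover of $1^n$ and $s'$ yields $x$ with probability at least $1/n$. We have found a $(\tau/n,\,n^{-O(1)})$-backbone over the extremal points.

*The size of the front.* The difference $w(s^{1/2})-w(s^1)$ has expectation at least $n/(6\phi)$ and variance at most $n$. It is thus $\Omega(n)$ with probability $1-o(1)$.

Each number $u$ between these two weights is within $5$ of $w(s^{m/n})$ for a grid value $m\ge n/3$. By (4), the most profitable solution of weight at most $u$ has weight at least $u-L/m=u-O(\ln^2(n)/n)$. This solution is Pareto-optimal. Hence $M=\Omega(n^2/\ln^2n)$, that is, $n/\tau=O(M)$. So for a suitable $C$, every $N\ge CM$ satisfies the conditions of Theorem 5.

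Given the weights, the profits have densities at most $\phi^2$. By [BRV07] and Markov's inequality, $M\le n^3$ with probability $1-o(1)$.

*Finding the extremal points.* With probability $1-O(1/n)$, all coefficients are at least $n^{-2}$. Let $\Phi_t=p(1^n)-\max_{x\in P_t}p(x)$. This quantity never increases. By Lemma 4 with $g=\infty$, an individual of maximum profit is selected with probability at least $1/2$. Considering its one-bit flips, we obtain
$$\mathbb E[\Phi_{t+1}\mid P_t]\le\Big(1-\frac{1-p_c}{2en}\Big)\Phi_t.$$
From any population, after $O(n\log n)$ iterations we thus have $\Phi_t<n^{-2}$, and hence $\Phi_t=0$, with probability at least $1/2$. So $1^n$ is found in an expected number of $O(n\log n)$ iterations, and likewise $0^n$. Theorem 5 now proves the claim. ∎

## 6 An Exponential Lower Bound for Comparison-Based Algorithms

We call an algorithm *comparison-based* if its next search point depends only on its random choices, the previous search points, and, for each objective, the order (including ties) of the previous objective values. This is the bi-objective form of the ranking-based model of [DW14]. It places no limit on memory or variation. It includes the SEMO, the GSEMO, Pareto local search, and any NSGA-II variant with a purely ordinal diversity measure.

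We hide a path of Pareto optima in an exponentially large antichain. Comparisons cannot distinguish the path from the rest of the antichain, but the crowding distance can.

Let $n=2d$ and write $x=(y,u)$ with $y,u\in\{0,1\}^d$. Let $\operatorname{bin}(y)=\sum_i2^{d-i}y_i$, and let $e_i$ be the $i$-th unit vector. For each $z\in\{0,1\}^d$, fix a chain $0^d=y^0,y^1,\dots,y^d=1^d$ that passes through $z$ and turns one zero into a one in each step. With $\zeta=2^{-d}\operatorname{bin}(y)$, define
$$f_z(y,u)=\begin{cases}(2i,\ n-2i)&\text{if }(y,u)=(y^i,0^d),\\(2i-1,\ n-2i+1)&\text{if }(y,u)=(z,e_i),\\(2i-2+\zeta,\ n-2i+1-\zeta)&\text{if }u=0^d,\ \operatorname{bin}(y^{i-1})<\operatorname{bin}(y)<\operatorname{bin}(y^i),\\(-|u|_1,\ -|u|_1)&\text{otherwise.}\end{cases}$$
The first two cases are the Pareto optima, and they are connected under one-bit flips. The front is $\{(j,n-j):0\le j\le n\}$, as for both benchmarks of [ZD23].

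**Theorem 13.** *(a) Consider the NSGA-II with one-bit or bit-wise mutation and a constant $p_c<1$. Let $N\ge4(n+1)$, or $N\ge8(n+1)$ for tournament selection. For every $z$, it covers the front of $f_z$ in an expected number of $O(n^2)$ iterations.*

*(b) For uniformly random $z$, any comparison-based algorithm covers the front of $f_z$ within $T$ evaluations with probability at most $T2^{-n/2}$.*

*Proof.* (a) A selected parent produces a given Hamming neighbor with probability at least $\rho=(1-p_c)/(en)$. Until a Pareto optimum is generated, consider an $\infty$-strong individual $(y,u)$ of maximum $f_1$-value. Its *level* is $d-|u|_1$ if $u\ne0^d$, and $d$ plus the number of leading ones of $y$ otherwise. This level never decreases, and some one-bit flip increases it or yields a Pareto optimum. By Lemma 4, a Pareto optimum appears after an expected number of at most $2n/\rho$ iterations.

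Every single front point is anchored, and all clearances are at least $1/n$. So this Pareto optimum survives by Theorem 3(a). Since the Pareto set is connected, the front can be ordered as a $(1/n,\rho)$-backbone over its value. Theorem 5 adds at most $2(n+1)/\rho$ iterations.

(b) Define a function $h$, independent of $z$, by
$$h(y,0^d)=(\operatorname{bin}(y),-\operatorname{bin}(y)),\qquad h(y,u)=(-2^d-|u|_1,\ -2^d-|u|_1)\ \text{ for }u\ne0^d.$$
Outside the points $(z,e_i)$, the functions $f_z$ and $h$ induce the same order in each objective. With the same random choices, the runs on $f_z$ and $h$ therefore agree up to and including the first query of such a point. The run on $h$ does not depend on $z$. So one of its first $T$ queries has first half $z$ with probability at most $T2^{-d}$. ∎

The same construction shows that a small, connected Pareto set alone helps no algorithm. Any general bound like that of Theorem 5 must grow at least linearly in $1/\delta$, when measured in evaluations.

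**Theorem 14.** *There are functions $h_z$, $z\in\{0,1\}^{n/2}$, each with $n+1$ Pareto optima that are connected under one-bit flips and have clearance at least $2^{-n/2-1}$, such that the following holds. For uniformly random $z$, any black-box algorithm covers the front of $h_z$ within $T$ evaluations with probability at most $T2^{-n/2}$, even if it is given both extremal solutions.*

*Proof.* Let $h_z$ agree with $h$, except that
$$h_z(z,e_i)=\big(\operatorname{bin}(y^i)-\tfrac12,\ -\operatorname{bin}(y^{i-1})-\tfrac12\big).$$
Its Pareto set is that of $f_z$, and its extremal solutions do not depend on $z$. Consecutive front points differ by at least $1/2$ in the first objective, and $\Delta_1<2^d$. This gives the bound on the clearance. The runs of any algorithm on $h_z$ and $h$ agree until some $(z,e_i)$ is queried, and we conclude as before. ∎

## 7 Conclusion

For two objectives, the NSGA-II does not need room for all incomparable solutions it may meet. With four times as many individuals as front points, it retains the front in order of clearance on every problem. When variation can traverse the front via well-separated points, this gives runtime guarantees that no comparison-based algorithm can match. They extend to NP-hard problems with random or smoothed real data.

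On the technical side, we used how large the crowding distance of a Pareto optimum is, and not only that it is positive. This let us analyze runs in which non-dominated solutions are discarded all the time.

Several questions remain. We did not optimize the polynomials in Theorems 6 and 7, and they are far from practical. We do not know whether $N=O(M)$ suffices for smoothed shortest paths, or whether Theorem 7 holds already for $N=4M$. It would also be interesting to find a diversity measure that satisfies an analogue of Theorem 3(b) for three or more objectives.
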